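\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\title{Online Load Balancing by Selfish Electric Vehicles:\\ A Square-Root Law and Prices that Attain It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electric vehicles (EVs) arrive one at a time, and each buys or sells a given amount of energy, at most $b$, at the acceptable station that suits it best. There are $m$ stations, each sharing customers with at most $d$ others. Suppose that a clairvoyant planner could keep every station's net load within $\pm\Delta$ at all times. Given $\Delta$ and $\epsilon>0$, we construct a marginal price under which selfish EVs with bounded private preferences keep every load within $(1+\sqrt{d(m-1)})\Delta+db+\epsilon$, however long the arrivals continue. The price is a steep multiple of the price on a fictitious transmission network. As $b$ and $\epsilon$ vanish, this guarantee is optimal up to a constant factor on the worst network of each degree $d\ge3$, even among centralized randomized policies. The factor tends to one when $d\to\infty$ with $d=o(m)$, and equals one when $d=m-1$. In contrast, a common strictly convex price applied separately at each station allows imbalance $m\Delta$ on a square grid and on a corridor, where the optimal values are $\Theta(\sqrt m)\Delta$ and $(\log_2m+O(1))\Delta$. The square-root bound survives when EVs choose how much to trade. If they may also choose between buying and selling, no online policy can bound the imbalance, even with two stations.
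\end{abstract}

\section{Introduction}

An electric vehicle that can both draw energy from the grid and return it is a small mobile battery. A large population of such vehicles could absorb the fluctuations of local generation and demand, provided that each goes to the right station. The grid operator cannot dictate this choice. It can only post prices, and it must post them without knowing which vehicles or fluctuations will come next.

Etesami, Saad, Mandayam and Poor \cite{esmp} modeled this situation as a game among a fixed set of EVs. Each EV pays its marginal contribution to a function of the load at its own station, and the authors studied how far quadratic prices reduce the imbalance at equilibrium. They left open the online version, in which vehicles join one after another and best respond to the state that they find. There the imbalance accumulates, so it determines how much storage a station needs. We ask how much more storage is needed than with perfect foresight and central control, and which prices achieve that minimum.

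\medskip\noindent
{\bf Related Work:} Online mechanisms for EV charging, such as \cite{gerding,bostandoost}, aim at welfare when vehicles only buy energy. Posted prices for scheduling positive jobs are studied in \cite{ffr}. For positive jobs restricted to subsets of $m$ machines, the optimal competitive ratio for the maximum load is $\Theta(\log m)$ \cite{anr}. It is $\Theta(\sqrt m)$ when jobs depart \cite{abk,akppw}. A departing job leaves the machine on which it was placed. A discharging EV chooses its station, and a surplus is as harmful as a deficit, so our problem is different. Its ratio on unrestricted networks turns out to be $m$.

The closest earlier work concerns balancing and routing against an adversary. Awerbuch, Berenbrink, Brinkmann and Scheideler \cite{abbs}, and Anshelevich, Kempe and Kleinberg \cite{akk}, showed that comparing the loads of neighbors keeps such systems stable without spare capacity. Their guarantees grow at least linearly with the number of nodes. Linear bounds also appear in carpool scheduling \cite{ajtai} and in the variable-processor cup game \cite{kw}. We borrow from \cite{akk} the idea of bounding the total load of every subset by induction. We are not aware of an earlier sublinear guarantee, without spare capacity, for all networks of bounded degree.

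Our price is a locational marginal price \cite{schweppe} for lines that do not exist. It is also a smoothed total-variation denoising \cite{rof} of the load vector, and our analysis uses the familiar relation between such problems and cuts \cite{cd}. On paths, logarithmic bounds are known for buffer management \cite{dobrev,psr} and clock synchronization \cite{llw}. Our lower bound for corridors follows their pattern of gaining a constant at each scale.

\medskip\noindent
{\bf Contributions and Organization:} Our main result is a square-root law for EVs that trade given, small amounts. On networks of degree at most $d\ge3$, the unavoidable worst-case loss against a clairvoyant planner is a factor $\Theta(\sqrt{dm})$. Selfish EVs with bounded private preferences attain it under a price that depends only on the current loads (Theorems \ref{thm:main} and \ref{thm:lower}). The loss is due to ignorance of the future and hardly at all to selfishness: on every network, an operator who learns each request after it is served can reproduce any centralized policy up to an additive $2db+\epsilon$ (Theorem \ref{thm:track}). The quadratic price of \cite{esmp} loses a factor $m$ on every network with a Hamiltonian path (Theorem \ref{thm:local}). All our results concern the worst-case imbalance. We do not optimize the drivers' total travel cost.

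Section \ref{sec:model} sets up the model. Section \ref{sec:price} defines and analyzes the price, and Section \ref{sec:limits} proves the lower bounds. Section \ref{sec:special} treats corridors and two-way trading. Section \ref{sec:compare} compares the bounds, and Section \ref{sec:conclusion} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

Let $\M=\{1,\dots,m\}$ be the set of stations. The \emph{reach graph} $G$ on $\M$ joins two stations if some trip could use either of them. Its maximum degree is $d\ge1$. For $U\subseteq\M$, let $\one_U$ be its indicator vector and $\partial U$ the set of edges leaving it. We write $\one_j=\one_{\{j\}}$ and $x(U)=\sum_{j\in U}x_j$. For disjoint sets $U,U'$, the number of edges between them is $E(U,U')$.

A finite sequence of requests arrives. Request $t$ has a nonempty set $S_t$ of pairwise adjacent acceptable stations and a closed interval $I_t\subseteq[-b,b]$ of possible loads. Its action set is
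\[
\A_t=\{l\one_j:\ j\in S_t,\ l\in I_t\},
\]
where $l>0$ means charging and $l<0$ means discharging. The request is \emph{fixed} if $I_t$ is a single point, \emph{one-way} if $I_t\subseteq[0,b]$ or $I_t\subseteq[-b,0]$, and \emph{two-way} otherwise. A change in the ground load, caused by other users of the grid, is a fixed request with $|S_t|=1$. We call it a \emph{ground request}. If $a_t$ is the action taken, the net loads evolve by $x_0=0$ and $x_t=x_{t-1}+a_t$. The \emph{imbalance} is $\max_t\|x_t\|_\infty$.

EV $t$ chooses $a\in\A_t$ to minimize its payment plus a private cost $D_t(a)$, breaking ties arbitrarily. The private cost may depend on the entire past and is unknown to the operator. We assume throughout that, for a known constant $c$,
\begin{equation}\label{eq:lip}
|D_t(a)-D_t(a')|\le c\,\|a-a'\|_\infty\qquad\text{for all }a,a'\in\A_t .
\end{equation}
This is what we mean by bounded private preferences.

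\begin{example}
In \cite{esmp}, the private cost consists of travel time, waiting time and a logarithmic penalty on a low battery. Suppose that travel plus waiting time varies by at most $W$ over the acceptable stations, that the request is one-way with $|l|\ge l_{\min}>0$, and that the battery level stays above $b_{\min}>0$. Then \eqref{eq:lip} holds with $c=W/l_{\min}+1/b_{\min}$.
\end{example}

\begin{definition}
A \emph{$\Delta$-schedule} for a sequence of requests is a choice of $a_t^*\in\conv\A_t$ whose partial sums $y_t=a_1^*+\dots+a_t^*$ satisfy $\|y_t\|_\infty\le\Delta$ for all $t$. The \emph{error} relative to it is $e_t=x_t-y_t$.
\end{definition}

\begin{definition}
A \emph{policy} sees requests $1,\dots,t$ and then selects $a_t\in\conv\A_t$, possibly at random. For given $G$ and $b,\Delta>0$, its \emph{worst-case imbalance} is the supremum of its expected imbalance over all sequences that have a $\Delta$-schedule.
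\end{definition}

A policy may command the EVs and even split them among stations. Lower bounds for policies therefore apply to every pricing scheme, already with zero private costs. The schedules in our lower bounds never split an EV.

\section{Pricing with Virtual Transmission Lines}\label{sec:price}

Imagine that each edge of $G$ carries a line of capacity $s>0$ and resistance $r>0$. A flow assigns numbers $\varphi_{jk}=-\varphi_{kj}$ to the edges, and $(\dv\varphi)_j=\sum_k\varphi_{jk}$. Define
\begin{equation}\label{eq:F}
F(x)=\min_{\|\varphi\|_\infty\le s}\ \frac12\|x-\dv\varphi\|_2^2+\frac r2\sum_{\{j,k\}}\varphi_{jk}^2 .
\end{equation}
The \emph{virtual-line price} with scale $\lambda>0$ charges
\begin{equation}\label{eq:price}
\lambda\big[F(x+a)-F(x)\big]
\end{equation}
for the action $a$ when the loads are $x$. No energy moves along the lines, which serve only to compute the bill. Setting $s=0$ would give the quadratic marginal price of \cite{esmp}.

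Let $\varphi$ be the unique minimizer in \eqref{eq:F}, and put $p(x)=x-\dv\varphi$. With $p=p(x)$, the optimality conditions read
\begin{equation}\label{eq:kkt}
\varphi_{jk}=\max\Big\{-s,\ \min\Big\{s,\ \frac{p_j-p_k}{r}\Big\}\Big\}.
\end{equation}
The objective is jointly convex in $(x,\varphi)$, so
\begin{equation}\label{eq:grad}
F(x')\ge F(x)+\langle p(x),x'-x\rangle\qquad\text{for all }x,x' .
\end{equation}
Also $F(-x)=F(x)$.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there are parameters $s,r,\lambda$, depending only on $m,d,b,c,\Delta,\epsilon$ and the case below, for which the price \eqref{eq:price} has the following guarantee on every sequence with a $\Delta$-schedule.
\begin{enumerate}
\item[(a)] If all requests are fixed, the imbalance is at most $\big(1+\sqrt{d(m-1)}\big)\Delta+db+\epsilon$.
\item[(b)] If all requests are one-way, it is at most $\big(2+\sqrt{2dm}\big)\Delta+(d+1)b+\epsilon$.
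\end{enumerate}
\end{theorem}

We will give each set of stations a budget for its total error and show that no EV adds to the error of a set whose budget is used up. The difficulty is that the operator does not know the schedule. It sees the error of a set $U$ only up to $\Delta|U|$, which can far exceed the capacity of a line.

Given $\Delta,\beta\ge0$, $\alpha,\delta>0$ and $\mu\ge m$, put
\begin{equation}\label{eq:param}
s=\frac{\Delta^2}{4\alpha}+\beta+\delta,\qquad r=\frac{\delta}{s},\qquad \gamma=\alpha+\delta,\qquad \lambda>\frac{c}{r\delta},
\end{equation}
and define the budgets
\[
\Gamma(U)=s|\partial U|+\gamma|U|(\mu-|U|).
\]
The next lemma says that the prices point the right way despite the uncertainty. The first term of $\Gamma$ defeats perturbations on few stations, and the second defeats perturbations on many.

\begin{lemma}\label{lem:key}
Let $e,z\in\R^m$ satisfy
\begin{equation}\label{eq:hyp}
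e(U)\le\Gamma(U)\quad\text{and}\quad |z(U)-e(U)|\le\Delta|U|+\beta\qquad\text{for all }U\subseteq\M .
\end{equation}
Suppose that $e(A)=\Gamma(A)$, and let $p=p(z)$.
\begin{enumerate}
\item[(i)] If $j\in A$ and $k\notin A$ are adjacent, then $p_j-p_k\ge r\delta$.
\item[(ii)] If $\gamma(\mu-2m)\ge\Delta+\beta+m\delta$, then $p_j\ge r\delta$ for all $j\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the optimal flow at $z$, and write $\kappa=|A|$ and $A^c=\M\setminus A$. Call $p_1,\dots,p_m$ the prices. Note that $r\le1$ and $rs=\delta$. By \eqref{eq:kkt}, a line whose end prices differ by at least $\delta$ carries flow $s$ toward the lower price.

(i) Suppose that $p_j-p_k<r\delta$. Then $\varphi_{jk}<\delta$, so $\zeta:=s-\varphi_{jk}$ satisfies
\begin{equation}\label{eq:zeta}
\zeta-\beta>\frac{\Delta^2}{4\alpha}.
\end{equation}
Let $\theta^+$ be the smallest price, at least $p_j$, such that no price lies in $(\theta^+,\theta^++\delta)$. Let $\theta^-$ be the largest price, at most $p_k$, such that no price lies in $(\theta^--\delta,\theta^-)$. Define
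\[
S=\{i\in A:\ p_i\le\theta^+\},\qquad T=\{i\in A^c:\ p_i\ge\theta^-\},\qquad \sigma=|S|,\quad\tau=|T| .
\]
Then $j\in S$ and $k\in T$.

Every line from $S$ to $A\setminus S$ carries flow $-s$. Every line from $S$ to $A^c$ carries at most $s$, and the line from $j$ to $k$ carries $s-\zeta$. Since $z=p+\dv\varphi$,
\[
z(S)\le\theta^+\sigma+s\big[E(S,A^c)-E(S,A\setminus S)\big]-\zeta .
\]
On the other hand, the budget of $A$ is used up, so
\[
e(S)\ge\Gamma(A)-\Gamma(A\setminus S)=s\big[E(S,A^c)-E(S,A\setminus S)\big]+\gamma\sigma(\mu-2\kappa+\sigma).
\]
Subtracting these and using $e(S)-z(S)\le\Delta\sigma+\beta$ gives
\begin{equation}\label{eq:plus}
\theta^+\ge\gamma(\mu-2\kappa+\sigma)-\Delta+\frac{\zeta-\beta}{\sigma}.
\end{equation}
Likewise, every line from $T$ to $A^c\setminus T$ carries flow $s$, and $\varphi_{kj}=-s+\zeta$. Hence
\begin{align*}
z(T)&\ge\theta^-\tau+s\big[E(T,A^c\setminus T)-E(T,A)\big]+\zeta,\\
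e(T)&\le\Gamma(A\cup T)-\Gamma(A)=s\big[E(T,A^c\setminus T)-E(T,A)\big]+\gamma\tau(\mu-2\kappa-\tau).
\end{align*}
With $z(T)-e(T)\le\Delta\tau+\beta$, we obtain
\begin{equation}\label{eq:minus}
\theta^-\le\gamma(\mu-2\kappa-\tau)+\Delta-\frac{\zeta-\beta}{\tau}.
\end{equation}

We claim that $\theta^+-\theta^-\le\delta(\sigma+\tau)$. We may assume that $\theta^+>\theta^-$. Consecutive prices within $[\theta^-,p_k]$, and within $[p_j,\theta^+]$, differ by less than $\delta$. Since $p_j-p_k<\delta$, the same holds throughout $[\theta^-,\theta^+]$. Every station with a price in this interval belongs to $S\cup T$, and the claim follows.

Now subtract \eqref{eq:minus} from \eqref{eq:plus}, and use the claim and \eqref{eq:zeta}:
\[
2\Delta\ \ge\ \alpha(\sigma+\tau)+(\zeta-\beta)\Big(\frac1\sigma+\frac1\tau\Big)
\ >\ \Big(\alpha\sigma+\frac{\Delta^2}{4\alpha\sigma}\Big)+\Big(\alpha\tau+\frac{\Delta^2}{4\alpha\tau}\Big)\ \ge\ 2\Delta .
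\]
This contradiction proves (i).

(ii) Define $\theta^+$ and $S$ from $j$ as above. Without a distinguished line, the derivation of \eqref{eq:plus} remains valid with $\zeta=0$. It gives $\theta^+\ge\gamma(\mu-2m)-\Delta-\beta\ge m\delta$. Since $\theta^+\le p_j+(m-1)\delta$, we get $p_j\ge\delta\ge r\delta$.
\end{proof}

\begin{lemma}\label{lem:br}
Let $a$ minimize $D_t(a)+\lambda F(w+a)$ over $\A_t$, where $w\in\R^m$. Suppose that $e(A)=\Gamma(A)$ and that \eqref{eq:hyp} holds for $e$ and every $z\in w+\A_t$. Suppose also that the request is fixed, or that it is one-way and the condition of Lemma \ref{lem:key}(ii) holds. Then $a(A)\le a'(A)$ for every $a'\in\conv\A_t$.
\end{lemma}

\begin{proof}
Otherwise $a(A)>a'(A)$ for some $a'\in\A_t$. Write $a=l\one_j$ and $a'=l'\one_k$, taking $j=k$ if $l=0$. For a buyer the inequality forces $j\in A$, and for a seller it forces $k\in A$.

If exactly one of $j,k$ lies in $A$, put $a''=l\one_k$. Then $a-a''=|l|(\one_i-\one_{i'})$ with $l\ne0$ and adjacent stations $i\in A$, $i'\notin A$. If both lie in $A$, then $l>l'$, so the request is not fixed. In that case put $a''=l'\one_j$, so that $a-a''=(l-l')\one_j$.

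In either case $a''\in\A_t$ and $a''\ne a$. Applying \eqref{eq:grad} and Lemma \ref{lem:key} at $z=w+a''$ gives
\[
\lambda\big[F(w+a)-F(w+a'')\big]\ge\lambda r\delta\,\|a-a''\|_\infty>c\,\|a-a''\|_\infty .
\]
By \eqref{eq:lip}, the EV strictly prefers $a''$ to $a$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use \eqref{eq:param} with $\beta=b$ and $\delta=\epsilon/(4m)$, and choose
\[
\text{(a)}\ \ \alpha=\frac\Delta2\sqrt{\frac d{m-1}},\ \ \mu=m;\qquad\quad
\text{(b)}\ \ \alpha=\Delta\sqrt{\frac d{8m}},\ \ \mu=2m+\frac{\Delta+b+m\delta}{\gamma}.
\]
Fix a $\Delta$-schedule. We show that the error stays in the polytope
\[
K=\{e\in\R^m:\ |e(U)|\le\Gamma(U)\text{ for all }U\subseteq\M\}.
\]
Clearly $e_0=0\in K$. Suppose that $e_{t-1}\in K$ and $e_t\notin K$. Let $e=e_{t-1}+\theta(a_t-a_t^*)$, with $0\le\theta<1$, be the last point of $K$ on the segment between them. Some constraint is tight at $e$ and violated just beyond it. Since $F$ is even, we may reverse all signs if necessary and assume that
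\[
e(A)=\Gamma(A)\qquad\text{and}\qquad a_t(A)>a_t^*(A)
\]
for some set $A$. For every $a'\in\A_t$ we have
\[
x_{t-1}+a'-e=(y_{t-1}+\theta a_t^*)+(a'-\theta a_t).
\]
The first vector lies between $y_{t-1}$ and $y_t$, so its entries are at most $\Delta$ in absolute value. The sum of the second over any set is at most $b$ in absolute value, because $a'$ and $a_t$ have the same sign. Thus Lemma \ref{lem:br} applies with $w=x_{t-1}$. It gives $a_t(A)\le a_t^*(A)$, a contradiction.

Taking singletons for $U$, we conclude that
\[
\|x_t\|_\infty\le\Delta+d\Big(\frac{\Delta^2}{4\alpha}+b+\delta\Big)+\gamma(\mu-1).
\]
In case (a) this equals $(1+\sqrt{d(m-1)})\Delta+db+(d+m-1)\delta$. In case (b) it is at most $(2+\sqrt{2dm})\Delta+(d+1)b+(d+3m)\delta$. Since $d<m$, the last term is at most $\epsilon$ in both cases.
\end{proof}

The price in Theorem \ref{thm:main} requires only the current loads. If the operator also learns each request after the EV has acted, the same lemmas show that selfishness costs almost nothing on any network.

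\begin{theorem}\label{thm:track}
Let all requests be fixed, and let $\hat x_t$ be the loads that some policy would produce. For every $\epsilon>0$ there are $s,r,\lambda$ such that, if EV $t$ is charged \eqref{eq:price} with $x=x_{t-1}-\hat x_{t-1}$, then $\|x_t-\hat x_t\|_\infty\le2db+\epsilon$ for all $t$.
\end{theorem}

\begin{proof}
Use \eqref{eq:param} with $\Delta=0$, $\beta=2b$, $\alpha=\delta=\epsilon/(4m)$ and $\mu=m$. Repeat the preceding proof with $a_t^*=\hat x_t-\hat x_{t-1}$, $e_t=x_t-\hat x_t$ and $w=e_{t-1}$. Now $w+a'-e=a'-\theta a_t+\theta a_t^*$, whose sum over any set is at most $2b$ in absolute value. Hence $e_t\in K$ for all $t$, and $\|e_t\|_\infty\le d(2b+\delta)+2\delta(m-1)\le2db+\epsilon$.
\end{proof}

\begin{remark}
Such an operator need not know $\Delta$. For fixed requests, Appendix \ref{app:unknown} obtains imbalance $(\sqrt{dm}+O(1))\Delta+3db+2\epsilon$ with one scheme for all $\Delta$.
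\end{remark}

\section{Limits of Online Load Balancing}\label{sec:limits}

In this section all requests are fixed, and $b>0$ is arbitrary. Call a set of stations connected if it induces a connected subgraph of $G$. Call two disjoint sets adjacent if an edge joins them.

\begin{theorem}\label{thm:lower}
Let $B$ be the worst-case imbalance of any policy.
\begin{enumerate}
\item[(a)] Suppose that $G$ contains $N$ disjoint connected sets of equal size, one of which is adjacent to all the others. Then $B\ge N\Delta$. In particular, $B\ge(d+1)\Delta$ on every graph, and $B\ge\sqrt m\,\Delta$ on the square grid.
\item[(b)] For $3\le d\le m-1$, there is a graph with $m$ stations and maximum degree at most $d$ on which $B\ge\big(\sqrt{(d-2)m}-d+1\big)\Delta$.
\end{enumerate}
\end{theorem}

The larger of the bounds $(d+1)\Delta$ and (b) is at least $\frac12\sqrt{(d-2)m}\,\Delta$. So the coefficient of $\Delta$ in Theorem \ref{thm:main}(a) is optimal up to a constant factor for all $d\ge3$. It is asymptotically exact when $d\to\infty$ with $d=o(m)$, and exact when $d=m-1$.

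To prepare for the proof, fix a policy with $B<\infty$. Its expected actions form a deterministic policy whose imbalance is no larger, by Jensen's inequality. We may therefore assume that it is deterministic. Let $\mathcal R$ be the set of final errors over all request sequences and all their $\Delta$-schedules. Ground requests change $x$ and $y$ equally. By appending them, we can move $y$ to any point of $[-\Delta,\Delta]^m$ without changing the error. Hence
\begin{equation}\label{eq:R}
\|e\|_\infty\le B-\Delta\qquad\text{for all }e\in\mathcal R .
\end{equation}
The function $h(p)=\sup_{e\in\mathcal R}\langle p,e\rangle$ is thus finite, convex and positively homogeneous. It is nonnegative because $0\in\mathcal R$. The following lemma, proved in Appendix \ref{app:kink}, shows that it must have many kinks.

\begin{lemma}\label{lem:kink}
Let $U,U'$ be disjoint, adjacent, connected sets of equal size, and let $p$ be constant on $U\cup U'$. Then for every $q\in\R^m$,
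\[
h(p+q)+h(p-q)\ge2h(p)+2\Delta\,|q(U)-q(U')| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $U_1,\dots,U_N$ be disjoint connected sets of size $k$, and let $q=\sum_iq_i\one_{U_i}$. Choose $p=\sum_ip_i\one_{U_i}$ generically, so that the pairs $\{i,j\}$ with $q_i\ne q_j$ give distinct solutions $u$ of $p_i+uq_i=p_j+uq_j$. The convex function $u\mapsto h(p+uq)$ has all its slopes in $[-h(-q),h(q)]$. If $U_i$ and $U_j$ are adjacent, then by Lemma \ref{lem:kink} its slope jumps by at least $2\Delta k|q_i-q_j|$ at the corresponding solution. Summing the jumps gives
\begin{equation}\label{eq:width}
h(q)+h(-q)\ge2\Delta k\sum_{\substack{i<j\\ U_i,U_j\text{ adjacent}}}|q_i-q_j| .
\end{equation}

(a) Let $U_1$ be adjacent to all the other sets, and take $q=\one_{U_1}$. By \eqref{eq:R} and \eqref{eq:width}, $2k(B-\Delta)\ge2\Delta k(N-1)$, that is, $B\ge N\Delta$. A station of degree $d$ and its neighbors give $N=d+1$. In the $L\times L$ grid, let $U_1$ consist of the first $L-1$ stations of the top row, and let the other sets be the columns below them. This gives $N=L$.

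(b) Put $k=\lceil\sqrt{m/(d-2)}\,\rceil$ and $N=\lfloor m/k\rfloor$. Take $N$ disjoint paths of $k$ stations each. Under the degree bound, each path can accept $(d-2)k+2\ge N$ further edges, so we can join every two paths by an edge. Leave any remaining stations isolated. By (a), $B\ge N\Delta$. With $v=\sqrt{m/(d-2)}$,
\[
N\ge\frac m{v+1}-1\ge\frac mv-\frac m{v^2}-1=\sqrt{(d-2)m}-d+1 . \qedhere
\]
\end{proof}

\begin{remark}
The same law holds for the sum of squared loads, the measure used in \cite{esmp}. In the graph of part (b), let $X$ be the union of $\lfloor N/2\rfloor$ of the paths. By \eqref{eq:width}, $\sup_{e\in\mathcal R}|e(X)|\ge|X|\Delta N/2$. After moving $y$ to zero, we see that the supremum of $\|x_t\|_2^2$ is at least $|X|\Delta^2N^2/4$. For $3\le d=o(m)$ this is of order $dm^2\Delta^2$, which matches Theorem \ref{thm:main}(a) as $b,\epsilon\to0$.
\end{remark}

Next we show that a common price applied separately at each station gains nothing from a sparse network, as long as the network contains a long path.

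\begin{theorem}\label{thm:local}
Suppose that a load $l$ at station $j$ costs $f(x_j+l)-f(x_j)$, with the same strictly convex $f$ at all stations. If $G$ contains a path on $n$ stations, the worst-case imbalance is at least $n\Delta$, even with zero private costs.
\end{theorem}

\begin{proof}
Number the path $1,\dots,n$, and fix $0<\eta\le\min\{b,\Delta\}$. Let $e$ be the current error, and in this proof let subscripts denote stations. Whenever $e_j-e_{j+1}<2\Delta-\eta$ for some $j<n$, use ground requests to set $y_j=-\Delta$ and $y_{j+1}=\Delta-\eta$. Then send a buyer of $\eta$ who accepts $j$ and $j+1$. Since $x_j<x_{j+1}$, the buyer chooses $j$. The schedule assigns it to $j+1$.

Each such step lowers $\sum_jje_j$ by $\eta$. If the steps never end, the imbalance is unbounded. Otherwise they end with $e_j-e_{j+1}\ge2\Delta-\eta$ for all $j<n$. Since $e_1+\dots+e_n=0$, we then have $e_1\ge(n-1)(\Delta-\eta/2)$. Raise $y_1$ to $\Delta$ and let $\eta\to0$.
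\end{proof}

\section{Corridors and Two-Way Trading}\label{sec:special}

The square-root law has two boundaries. The problem becomes much easier when the network does not branch, and it becomes impossible when EVs do not commit to a direction of trade.

\subsection{Stations along a Corridor}

\begin{theorem}\label{thm:path}
Let $G$ be a path on $m$ stations, and let all requests be fixed. Every policy has worst-case imbalance at least $(\lfloor\log_2m\rfloor+1)\Delta$. Given $\Delta$, there are per-unit prices, computed from the current loads by linear programming, under which selfish EVs have worst-case imbalance at most $(\log_2m+3)\Delta+2b$.
\end{theorem}

\begin{proof}
Let $U$ be an interval of stations with equal halves $U'$ and $U''$. Lemma \ref{lem:kink} with $p=\one_U$ and $q=\one_{U'}-\one_{U''}$ gives
\[
h(\one_{U'})+h(\one_{U''})\ge h(\one_U)+\Delta|U| .
\]
So passing to one of the halves raises $h(\one_U)/|U|$ by at least $\Delta$. Starting from an interval of length $2^{\lfloor\log_2m\rfloor}$, we reach a station $j$ with $h(\one_j)\ge\lfloor\log_2m\rfloor\Delta$. The lower bound follows from \eqref{eq:R}. The prices are constructed in Appendix \ref{app:path}.
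\end{proof}

\subsection{EVs that May Either Buy or Sell}

In \cite{esmp}, a partly charged EV may trade in either direction, within limits set by its battery level. Online, this freedom helps the clairvoyant planner far more than it helps the operator.

\begin{theorem}\label{thm:twoway}
If two-way requests and ground requests are allowed, every policy has infinite worst-case imbalance, already for two adjacent stations and any $b,\Delta>0$.
\end{theorem}

\begin{proof}
Suppose not, and define $\mathcal R$ and $h$ as in Section \ref{sec:limits}, now allowing two-way requests. Let $\eta=\min\{b,\Delta\}$, $q=(1,1)$ and $p=(u-1,u+1)$, where $|u|<1$. Starting from any $e\in\mathcal R$, move $y$ to zero. Then send an EV that accepts both stations and has the load interval
\[
[l^-,l^+]=\big[-\eta(1-u)/2,\ \eta(1+u)/2\big].
\]
Both $l^+\one_1$ and $l^-\one_2$ minimize $\langle p,\cdot\rangle$ over its actions, and the schedule may use either. If the policy takes the action $a$, then $e'=e+a-l^+\one_1$ and $e''=e+a-l^-\one_2$ lie in $\mathcal R$. Both have inner product at least $\langle p,e\rangle$ with $p$, and $\langle q,e''-e'\rangle=\eta$. Taking the supremum over $e$ gives
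\[
h(p+\xi q)+h(p-\xi q)\ge2h(p)+\xi\eta\qquad\text{for all }\xi>0 .
\]
Thus the finite convex function $u\mapsto h(u-1,u+1)$ is differentiable nowhere in $(-1,1)$, which is impossible.
\end{proof}

\section{Comparison of the Bounds}\label{sec:compare}

Table \ref{tab} collects the results for fixed requests. On a $100\times100$ grid with small trades, the quadratic station price can require $10{,}000$ times the storage that a clairvoyant planner needs. The virtual-line price requires at most $201$ times that amount, and no policy can guarantee a factor below $100$. On a corridor of $1024$ stations, the corresponding numbers are $1024$, $13$ (with the prices of Theorem \ref{thm:path}) and $11$.

\begin{table}[ht]
\centering
\small
\caption{Worst-case imbalance divided by $\Delta$, for fixed requests as $b,\epsilon\to0$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline\hline
Reach graph & Common station price & Prices of this paper & Any policy\\
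\hline
Corridor & $\ge m$ & $\le\log_2m+3$ & $\ge\lfloor\log_2m\rfloor+1$\\
Square grid & $\ge m$ & $\le2\sqrt m+1$ & $\ge\sqrt m$\\
Worst of degree $\le d$, $d\ge3$ & $\ge m$ & $\le\sqrt{d(m-1)}+1$ & $\ge\max\{d,\sqrt{(d-2)m}-d\}+1$\\
Complete & $\ge m$ & $\le m$ & $\ge m$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}

We have determined, up to a constant factor, how well sequentially arriving EVs can balance the worst network of a given degree when each trades a small amount in a given direction. For $d\ge3$, lack of foresight costs a factor of order $\sqrt{dm}$. A sufficiently steep marginal price attains this factor by coupling neighboring stations through virtual lines. A common price without such coupling can lose a factor $m$, and no policy gives a finite guarantee when the direction of trade is also free.

\medskip\noindent
{\bf Discussion and Future Directions:} Several questions remain open.
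\begin{itemize}
\item For fixed $d\ge3$, our bounds place the leading constant between $\sqrt{d-2}$ and $\sqrt d$. We do not know its value, nor a formula for the optimal imbalance of an individual network.
\item Our prices are steep enough to override the drivers' preferences among acceptable stations. It would be useful to know the best imbalance that is compatible with a nearly optimal total travel cost.
\item Theorem \ref{thm:local} assumes a common pricing function. It does not rule out a sublinear bound from carefully chosen station-specific functions.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kink}}\label{app:kink}

Take a sequence and a schedule that produce $e\in\mathcal R$, and use ground requests to set $y=-\Delta$ on $U\cup U'$. We extend the sequence so that one continuation of the schedule fills $U$ and another fills $U'$.

Let $k=|U|$, and let $\{u_k,u_k'\}$ be an edge with $u_k\in U$ and $u_k'\in U'$. List $U$ as $u_1,\dots,u_k$ in nonincreasing order of distance from $u_k$ within $U$, and list $U'$ in the same way. For each $i$ there is then a path $u_i=w_0,w_1,\dots,w_L=u_i'$ in $U\cup U'$ whose interior stations all have index greater than $i$ in these lists.

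Choose $0<\eta\le b$ so that $2\Delta/\eta$ is an integer. A \emph{round} on this path consists of the following requests. For $n=1,\dots,L$, send a buyer of $\eta$ who accepts $w_{n-1}$ and $w_n$, and then, if $n\ge2$, a ground request of $-\eta$ at $w_{n-1}$. The first schedule assigns each buyer to $w_{n-1}$, and the second assigns it to $w_n$. Under both, each interior station rises by $\eta$ and then returns to its previous load. The net effect of the round is to add $\eta$ at $u_i$ under the first schedule and at $u_i'$ under the second.

For $i=1,\dots,k$ in turn, perform $2\Delta/\eta$ rounds. The interior stations are at $-\Delta$ at the start of each round, so both schedules stay in $[-\Delta,\Delta]^m$. The first ends at $\Delta$ on $U$ and $-\Delta$ on $U'$, and the second ends with these values exchanged.

The policy sees the same requests in both cases. The two final errors $e',e''\in\mathcal R$ therefore satisfy $e''-e'=2\Delta(\one_U-\one_{U'})$. Both agree with $e$ outside $U\cup U'$ and have the same sum as $e$ on $U\cup U'$. Hence $\langle p,e'\rangle=\langle p,e''\rangle=\langle p,e\rangle$, and
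\[
h(p+q)+h(p-q)\ge\langle p+q,e''\rangle+\langle p-q,e'\rangle=2\langle p,e\rangle+2\Delta\big(q(U)-q(U')\big).
\]
Take the supremum over $e$, and replace $q$ by $-q$ if necessary. \qed

\subsection{Proof of the Upper Bound in Theorem \ref{thm:path}}\label{app:path}

For $1\le k\le m$, let $\psi(k)=\Delta k\log_2(4m/k)+2b$. This function is increasing, and
\begin{equation}\label{eq:psi}
\psi(k)\ge2\Delta k+2b,\qquad \psi(k)+\psi(k')-\psi(k+k')\ge2\Delta\min\{k,k'\}+2b
\end{equation}
whenever the arguments are at most $m$. The second inequality holds because the binary entropy satisfies $H(u)\ge2u$ on $[0,\frac12]$. Define
\[
K=\{e:\ |e(J)|\le\psi(|J|)\text{ for all nonempty intervals }J\},\qquad K(x)=\{e\in K:\ \|x-e\|_\infty\le\Delta\}.
\]
Call a sign $\chi\in\{1,-1\}$ \emph{safe} for the edge $\{j,j+1\}$ at $x$ if $e+\chi b(\one_j-\one_{j+1})\in K$ for all $e\in K(x)$. Safety can be tested by maximizing $\pm e(J)$ over the polytope $K(x)$ for each interval $J$.

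We claim that some sign is safe. Otherwise, let $e,e'\in K(x)$ witness the failure of $1$ and $-1$, respectively. Then there are intervals $J$ and $J'$, each ending at $j$ or starting at $j+1$, with
\[
|e(J)|>\psi(|J|)-b,\qquad |e'(J')|>\psi(|J'|)-b .
\]
Here $e(J)$ is positive if $J$ ends at $j$ and negative otherwise, while the opposite rule holds for $e'(J')$. By symmetry, assume that $|J'|\le|J|$. Since $\|e-e'\|_\infty\le2\Delta$, the number $e(J')$ has the sign of $e'(J')$, and
\[
|e(J')|>\psi(|J'|)-b-2\Delta|J'|\ge b .
\]
If $J$ and $J'$ lie on opposite sides of the edge, then $J\cup J'$ is an interval, and $e(J)$ and $e(J')$ have the same sign. By \eqref{eq:psi}, $|e(J\cup J')|>\psi(|J|+|J'|)$. If they lie on the same side, then $e(J)$ and $e(J')$ have opposite signs. In that case $J\setminus J'$ is a nonempty interval with $|e(J\setminus J')|>\psi(|J|)\ge\psi(|J\setminus J'|)$. Both cases contradict $e\in K$, which proves the claim.

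At the loads $x_{t-1}$, choose a safe sign $\chi_j$ for each edge, and post per-unit prices $\pi$ with $\pi_{j+1}-\pi_j=(c+1)\chi_j$. By \eqref{eq:lip}, a buyer who accepts $j$ and $j+1$ goes to the cheaper station, and a seller goes to the dearer one. Whatever the schedule does, the error changes by $\chi_j\xi(\one_j-\one_{j+1})$ for some $\xi\in[0,b]$. A request with a single station does not change the error. If $e_{t-1}\in K$, then $e_{t-1}\in K(x_{t-1})$, so safety and convexity give $e_t\in K$. By induction, $\|x_t\|_\infty\le\Delta+\psi(1)=(\log_2m+3)\Delta+2b$. \qed

\subsection{Fixed Requests with Unknown $\Delta$}\label{app:unknown}

Let $\Delta_t$ be the least number such that the first $t$ requests have a $\Delta_t$-schedule. A policy can compute it by linear programming, and it is nondecreasing in $t$. We ignore initial requests of load zero, so that $\Delta_t>0$. Put
\[
\alpha_0=\frac12\sqrt{\frac d{m-1}}+\frac8m,\qquad \rho=\Big(1-\frac4{m\alpha_0}\Big)^{-1}\le1+\frac8{m\alpha_0}.
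\]
At time $t$, let $\hat\Delta$ be the least integer power of $\rho$ that is at least $\Delta_t$. The policy acts like an EV with zero private cost in Theorem \ref{thm:main}(a), using $\hat\Delta$ in place of $\Delta$ and $\alpha=\alpha_0\hat\Delta$.

During a phase in which $\hat\Delta$ is constant, measure the error against a $\hat\Delta$-schedule for all requests up to the end of that phase. The proof of Theorem \ref{thm:main} preserves $|e(U)|\le\Gamma(U)$ within the phase. When a new phase begins, the schedule is replaced by one with the same total load. This changes $e(U)$ by at most
\[
2\hat\Delta\min\{|U|,m-|U|\}\le\frac{4\hat\Delta}{m}\,|U|(m-|U|),
\]
where $\hat\Delta$ is the new value. At the same time $s$ increases, and $\alpha$ increases by at least $\alpha_0\hat\Delta(1-1/\rho)=4\hat\Delta/m$. The budgets therefore remain valid.

If the whole sequence has a $\Delta$-schedule, then $\hat\Delta\le\rho\Delta$ throughout. Since $d/(4\alpha_0)\le\alpha_0m$, the imbalance of the policy is at most
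\[
\rho\Delta(1+2\alpha_0m)+db+\epsilon\le(2\alpha_0m+18)\Delta+db+\epsilon=\big(\sqrt{dm}+O(1)\big)\Delta+db+\epsilon .
\]
Theorem \ref{thm:track} implements this policy by prices at a further cost of $2db+\epsilon$. \qed

\end{document}
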